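# THE SMALLEST ERROR OF THE NORMAL APPROXIMATION FOR STUDENT'S STATISTIC IN NEARLY EXHAUSTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

All but $M$ units of a population of size $n$ are drawn without replacement. For $2\le M\le n^{1-\varepsilon}$, the Kolmogorov distance between the Studentized mean and the standard normal law, minimized over all populations, is shown to have exact order $\log M/(n\log n)$. If $M\to\infty$ and $M=n^{o(1)}$, the sharp constant is $3/8$. If $M=n^{\theta+o(1)}$ with $0<\theta<1$, then $n$ times the minimal distance converges to a step function of $\theta$, except possibly at its jumps $\theta=(k+1)/k^2$.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Berry–Esseen bound, lower bound, Student statistic, finite population, Hermite functions.

**1. Introduction and results.** By a population we mean a list $\{x\}=(x_1,\dots,x_n)$ of real numbers with mean zero and variance $\sigma^2=n^{-1}\sum x_i^2>0$. Draw $X_1,\dots,X_N$ from it without replacement, and write

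$$M=n-N,\qquad p=N/n,\qquad q=M/n.$$

Student's statistic is $\mathbf t=\overline X/\hat\sigma$, where $\overline X$ is the sample mean and $\hat\sigma^2=N^{-1}\sum(X_i-\overline X)^2$. It is taken to be zero when $\hat\sigma=0$. With $\Phi$ and $\phi$ the standard normal distribution function and density, let

$$\delta_N=\sup_x\big|\mathbf P\{\sqrt{N/q}\,\mathbf t<x\}-\Phi(x)\big|.$$

Bloznelis (1999) proved that, with an absolute constant $c$,

$$\delta_N\le c\,(Nq)^{-1/2}\sigma^{-3}\,\mathbf E|X_1|^3. \tag{1.1}$$

The right-hand side is never below $cM^{-1/2}$, however large the sample is. Additional assumptions on the population can give better rates. The limit to every such improvement is

$$\Delta(n,M)=\inf_{\{x\}}\delta_N,$$

where the infimum is over all populations of size $n$. We study this quantity as $n\to\infty$, with $M$ depending on $n$. Put

$$C(M)=\frac34\sqrt{\frac M{M-1}}\,\log\big(\sqrt M+\sqrt{M-1}\big).$$

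THEOREM 1.1. *If $M\ge2$ and $\log M/\log n\to0$, then*

$$(1+o(1))\frac{C(M)}{n\log n}\le\Delta(n,M)\le(1+o(1))\frac M{M-1}\,\frac{C(M)}{n\log n}. \tag{1.2}$$

*In particular, if also $M\to\infty$, then*

$$\Delta(n,M)\sim\frac38\,\frac{\log M}{n\log n}.$$

Thus two unsampled units already allow an error $o(1/N)$, whereas for independent normal observations the error has order $1/N$. The case $M=1$ has to be excluded: the atoms then have mass at least $1/n$, so $\Delta(n,1)\ge1/(2n)$.

When $M$ is a power of $n$, the answer depends discontinuously on the exponent. For $k\ge1$ put $\theta_k=(k+1)/k^2$ and

$$D_k=\min\Big\{\sup_x|P(x)|\phi(x):\ P\text{ an odd polynomial},\ \deg P\le2k-1,\ \int xP\phi=\frac32\Big\}. \tag{1.3}$$

THEOREM 1.2. *Let $\log M/\log n\to\theta\in(0,1)$ and let $k\ge2$. If $\theta_k<\theta<\theta_{k-1}$, then*

$$n\,\Delta(n,M)\to D_k.$$

*If $\theta=\theta_k$, all limit points of $n\Delta(n,M)$ lie in $[D_{k+1},D_k]$. The sequence $D_k$ is strictly decreasing, and for even $k$,*

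$$D_k=\frac32\Big(\sum_i\frac{\pi_i|z_i|}{\phi(z_i)}\Big)^{-1}, \tag{1.4}$$

*where $z_i$ and $\pi_i$ are the nodes and weights of the $(k+1)$-point Gauss quadrature for $\phi$.*

The jumps are at $3/4,\,4/9,\,5/16,\dots$. For instance, $M=\lfloor n^{0.8}\rfloor$ gives the limit $D_2\approx0.231$, and $M=\lfloor n^{0.4}\rfloor$ gives $D_4\approx0.113$.

COROLLARY 1.3. *For every $\varepsilon>0$ there are positive $c_1(\varepsilon),c_2(\varepsilon)$ such that*

$$c_1(\varepsilon)\frac{\log M}{n\log n}\le\Delta(n,M)\le c_2(\varepsilon)\frac{\log M}{n\log n}\qquad\text{whenever }2\le M\le n^{1-\varepsilon}.$$

Informally, a population with very small $\delta_N$ gives the statistic a variance of about $1+3/n$. A distribution function which agrees with $\Phi$ outside $[-a,a]$ must deviate from $\Phi$ by $3/(2na^2)$ to carry this excess. The problem is to find how widely a population can spread the deviation.

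REMARK. The same results hold for the self-normalized sum $\sum X_i/(q\sum X_i^2)^{1/2}$. Passing to it deletes the last term in each bracket of (2.3) below, and this term contributes only to remainders. If $\hat\sigma^2$ has divisor $N-1$, then $C(M)$ and $D_k$ are multiplied by $2/3$: in the proofs, $\gamma$ becomes $\gamma-\phi''/2$ and $a_2$ becomes $a_2-1/2$. We do not treat a rescaling that cancels the excess variance, or the case $\theta=1$. The exact constant for fixed $M$ and the behavior at the jumps remain open.

The bound (1.1) improved the fourth moment bound of Rao and Zhao (1994). Edgeworth expansions for samples from a finite population were obtained by Robinson (1978), Babu and Singh (1985) and Bloznelis and Götze (2002), and large deviations of $\mathbf t$ by Hu, Robinson and Wang (2007). The remainder of Bloznelis and Götze is $O(1/\min(N,M))$, which is much larger than the errors considered here. The closest lower bounds concern independent observations. For a fixed centered law in the domain of attraction of the normal law, Hall and Wang (2004) found the order of the error for Student's statistic up to $O(N^{-1/2})$, or up to $O(N^{-1})$ under Cramér's condition. Pinelis (2011) gave sharp bounds for normal observations. Worst-case optimality for Studentized $U$-statistics is treated by Jing, Liu, Wang and Zhou (2026). We know of no earlier determination of the order of $\Delta(n,M)$, and of no earlier populations with $\delta_N=o(1/n)$.

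Several of our tools are borrowed. The passage to the unsampled units is from Lemma 2.1 of Bloznelis (1999), who credits it to a referee. Our linearization follows the leading term method of Hall (1982). The localization of weighted polynomials is classical [see Mhaskar and Saff (1984)], as is one-sided approximation by Gauss quadrature [Bojanic and DeVore (1966)]. Choosing one random point in each cell is a device of discrepancy theory [Beck and Chen (1987)]. For the control of cumulants by zero-free regions, see Lebowitz, Pittel, Ruelle and Speer (2016).

**2. Proofs.** We begin with a one-sided form of Theorem 1.2, from which that theorem and the corollary are deduced. We then prove Theorem 1.1, and finally Theorem 2.1. All lemmas are proved in Section 3.

THEOREM 2.1. *Let $\log M/\log n\to\theta\in(0,1)$ and $k\ge2$. Then*

$$\liminf n\Delta(n,M)\ge D_k\qquad\text{if }\theta>\theta_k, \tag{2.1}$$

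$$\limsup n\Delta(n,M)\le D_k\qquad\text{if }1/k<\theta<\theta_{k-1}. \tag{2.2}$$

LEMMA 2.1. *The sequence $D_k$ is positive and strictly decreasing, and* (1.4) *holds for even $k$. For every $k\ge2$, the minimum in* (1.3) *is attained by a polynomial of degree $2k-1$ with positive leading coefficient.*

Since $\theta_k>1/k$, Theorem 1.2 follows from these two statements.

PROOF OF COROLLARY 1.3. Each $\Delta(n,M)$ is positive, because $\mathbf t$ takes at most $\binom nM$ values. If either inequality failed for every constant, it would fail along a sequence with $n\to\infty$ and $\log M/\log n\to\theta\in[0,1-\varepsilon]$. This contradicts Theorem 1.1 or 1.2. $\square$

From now on $\sigma=1$ and $n$ is large. Positive constants $c$, and those implied by $O$ and $\ll$, may depend on fixed parameters such as $\varepsilon,\theta,k$, but not on $n$ or $M$. We write $n^{s+o(1)}$ for a quantity whose modulus is at most $n^{s+\varepsilon_n}$ with $\varepsilon_n\to0$. Let $Z$ be standard normal, $\phi_v$ the centered normal density of variance $v$, and $H_j$ the monic orthogonal polynomials for $\phi$. The supremum norm is $\|\cdot\|$, and

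$$\|g\|_*=\sup_x\Big|\int_{-\infty}^xg\Big|,\qquad \hat g(t)=\int e^{itx}g(x)\,dx,\qquad x_*=\max_i|x_i|.$$

Let $Y_1,\dots,Y_M$ be the unsampled values, in random order. Put

$$S=\sum Y_i,\quad Q=\sum Y_i^2,\quad w^2=npq=Mp,\quad W=\frac Sw,\quad V=\frac{Q-M}{w^2}.$$

Then $\delta_N$ is the Kolmogorov distance between $\Phi$ and the law of $T=-\sqrt{N/q}\,\mathbf t$. When $\hat\sigma>0$,

$$T=\frac S{\sqrt M}\Big(1-\frac Qn-\frac{S^2}{nN}\Big)^{-1/2}=W\Big(1-qV-\frac{qW^2}N\Big)^{-1/2}. \tag{2.3}$$

Let $\mathbf E^*$ refer to $M$ labels drawn from $\{1,\dots,n\}$ with replacement. Let $\mathbf E^{**}$ refer to the same scheme conditioned on the first two labels being equal.

LEMMA 2.2. (i) *If $q\le1/2$ and $\delta_N\le q/24$, then $x_*\ll\sqrt{M\log n}$.*

(ii) *If $M^2\le n$ and $J$ is a symmetric function of $M$ labels, then*

$$\mathbf EJ=\mathbf E^*J+\frac1n\binom M2(\mathbf E^*J-\mathbf E^{**}J)+O(M^4n^{-2}\|J\|). \tag{2.4}$$

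The joint effect of Studentizing and of sampling without replacement will be described by

$$\gamma=\binom M2(\phi-\phi_{1+2/M})+\frac{M+2}2\phi''+\frac12\phi^{(4)},\qquad \int\gamma=0,\qquad\int x^2\gamma=3. \tag{2.5}$$

By Taylor's formula in $v$, the function $\gamma$ is a signed mixture of $\phi''$ and $\phi_v^{(4)}$, $1\le v\le2$, with bounded total mass. In particular, $|\gamma(x)|\ll e^{-cx^2}$.

Let $\psi_j$ be the orthonormal Hermite functions, so that $\psi_j(\xi)$ is $e^{-\xi^2/2}$ times a polynomial of degree $j$. Given $\omega>0$ with $\cosh\omega\ge\sqrt2$, put

$$r=1/\cosh\omega,\qquad\kappa=\tanh\omega,\qquad h_j(x)=\kappa^{-1/4}\psi_j(x/\sqrt\kappa).$$

The $h_j$ form an orthonormal basis of $L^2(\mathbb R)$. For $l\le2$, the quantities $\|h_j^{(l)}\|$ and $\int(1+x^2)|h_j^{(l)}|$ grow at most polynomially in $j$, uniformly in $\omega$. Mehler's formula [see Szegő (1975)] reads

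$$\phi(y)\phi_{\kappa^2}(x-ry)=b\sum_{j\ge0}e^{-\omega j}h_j(x)h_j(y),\qquad b^2=\frac{1-e^{-2\omega}}{4\pi\kappa}. \tag{2.6}$$

Both $b$ and $\kappa$ are bounded away from zero and infinity. For $u\ge0$ define

$$A(u,\xi)=\sup_{s\ge0}\Big(\frac{\xi^2}2\tanh s-us\Big)=\int_u^\infty\operatorname{arcosh}\max\Big\{1,\frac{|\xi|}{\sqrt{2v}}\Big\}\,dv. \tag{2.7}$$

The two expressions agree, since each equals $\int_0^\infty(\xi^2/(2\cosh^2s)-u)_+\,ds$.

LEMMA 2.3. *Uniformly in $j\ge0$ and $\xi\in\mathbb R$,*

$$|\psi_j(\xi)|\ll(j+1)e^{-A(j,\xi)},\qquad\sum_{l\le j}\psi_l(\xi)^2\gg(j+1)^{-1}e^{-2A(j,\xi)}. \tag{2.8}$$

PROOF OF THE LOWER BOUND IN (1.2). It suffices to consider populations with $\delta_N\le C(M)/(n\log n)=o(1/n)$. By Lemma 2.2, the quantities $x_*,S,Q,T$ are then all $n^{o(1)}$. Fix $0<\varepsilon<1$ and define $\omega$ by $\cosh^2\omega=(1+\varepsilon)M$.

*Step 1. Linearization.* Write $\chi(t)=\mathbf Ee^{itY_1/\sqrt M}$ and $\chi_0(t)=e^{-t^2/(2M)}$. By (2.3),

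$$T=T_0+n^{-2+o(1)},\qquad T_0=\frac S{\sqrt M}\Big(1+\frac Q{2n}\Big). \tag{2.9}$$

Hence (2.4) gives, for $|t|\le\log n$,

$$\mathbf Ee^{itT}=\chi^M+n^{-1}\Gamma(\chi)+n^{-2+o(1)},$$

where

$$\Gamma(\chi)(t)=\binom M2\big(\chi(t)^M-\chi(2t)\chi(t)^{M-2}\big)-\frac{M^2t}2(\chi''\chi^{M-1})'(t).$$

Direct calculation shows that $\Gamma(\chi_0)=\hat\gamma$.

As $T=n^{o(1)}$ and $\delta_N\le1/n$, the $L^1$ distance between the distribution function of $T$ and $\Phi$ is $n^{-1+o(1)}$. Therefore $|\chi^M-e^{-t^2/2}|\le\eta$ for $|t|\le\log n$, with some $\eta=n^{-1+o(1)}$, $\eta\ge1/n$. Put

$$\Lambda=M\chi_0^{M-1}(\chi-\chi_0),\qquad\zeta=e^{t^2/2}\chi^M-1.$$

On the interval where $e^{-t^2/2}\ge2\eta$ we have $|\zeta|\le1/2$. By continuity, $\chi/\chi_0$ is the principal root $(1+\zeta)^{1/M}$ there. Thus, on this interval,

$$\Lambda=\chi^M-e^{-t^2/2}+O(\eta^2e^{t^2/2})=O(\eta).$$

On the rest of $|t|\le\log n$, both $|\chi|^M$ and $\chi_0^M$ are at most $3\eta$, so $|\Lambda|\le6M\eta$.

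The same representation gives $|\chi-\chi_0|\le n^{-1/2}$ for $|t|\le\frac34\sqrt{\log n}$. The first four derivatives of $\chi-\chi_0$ are $n^{o(1)}$. Finite differences with step $n^{-1/8}$ show that the first three are $n^{-1/8+o(1)}$ for $|t|\le\frac14\sqrt{\log n}$. So $\Gamma(\chi)-\hat\gamma=O(n^{-c})$ in this range.

Consequently, the remainder $R=\mathbf Ee^{itT}-e^{-t^2/2}-\Lambda-\hat\gamma/n$ is $O(n^{-1-c})$ for $|t|\le\frac14\sqrt{\log n}$ and $n^{-1+o(1)}$ for $|t|\le\log n$. For all $t$ it is $n^{o(1)}\min(1,|t|)$. It follows that

$$\int|R(t)|e^{-\varepsilon t^2/2}\frac{dt}{|t|}\ll n^{-1-c}.$$

Add an independent $N(0,\varepsilon)$ variable to $T$ and divide by $\sqrt{1+\varepsilon}$. This does not increase the distance to $\Phi$. Let $\gamma_\varepsilon$ be the image of $\gamma$ under the same operation. Fourier inversion yields

$$\|G\|_*\le\delta':=\delta_N+n^{-1-c},\qquad G=g+\frac{\gamma_\varepsilon}n,\qquad g(x)=\frac Mn\sum_{i=1}^n\phi_{\kappa^2}(x-rx_i)-M\phi(x). \tag{2.10}$$

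Note that $\|g\|_*\ll1/n$, $\int G=0$ and $\int x^2G=3/((1+\varepsilon)n)$.

*Step 2. Localization.* Let $d$ be the least even integer with $\omega d\ge(1+\varepsilon)\log n$. Then $d\to\infty$ and $Me^{-\omega d}\le1/n$. Put

$$B(u,y)=A(u,y/\sqrt\kappa)+\omega u-y^2/2.$$

By (2.6) and (2.8),

$$\langle\phi_{\kappa^2}(\cdot-ry),h_j\rangle=be^{-\omega j}\frac{h_j(y)}{\phi(y)}=O\big((j+1)e^{-B(j,y)}\big),\qquad\langle\phi,h_j\rangle=be^{-\omega j}\int h_j. \tag{2.11}$$

Integration by parts gives $|\langle g,h_j\rangle|\le d^{O(1)}/n$ for $j\le d$. Hence

$$Me^{-\omega d}\Big|\sum_i\frac{h_j(x_i)}{\phi(x_i)}\Big|\le d^{O(1)},\qquad j\le d.$$

These sums may involve cancellation, which we remove by passing to a positive function. The function $\sum_{l\le d/2}\psi_l(y/\sqrt{2\kappa})^2$ is a linear combination of $h_0,\dots,h_d$, with coefficients bounded by its $L^2$ norm $d^{O(1)}$. It is $\gg d^{-1}e^{-A(d,y/\sqrt\kappa)}$, by (2.8) and the identity $2A(d/2,\xi/\sqrt2)=A(d,\xi)$. Therefore

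$$M\sum_ie^{-B(d,x_i)}\le d^{O(1)}. \tag{2.12}$$

Call $x_i$ large if $r|x_i|>\sqrt{2\kappa d}$. Let $g_2\ge0$ be the part of the sum in (2.10) that comes from large values, and put $g_1=g-g_2$. By (2.7),

$$\partial_uB(u,y)=\omega-\operatorname{arcosh}\max\{1,|y|/\sqrt{2\kappa u}\}.$$

For a large value this is negative when $u\le d$. So (2.11) and (2.12) bound $\langle g_2,h_j\rangle$, and hence $\langle g_1,h_j\rangle$, by $d^{O(1)}/n$ for $j\le d$.

For the other values and $u\ge d$, the derivative is at least $\min\{\omega,\frac12\log(u/d)\}$, because $e^{-s}\cosh\omega\le\cosh((\omega-s)_+)$ for $s\ge0$. Using (2.11) and (2.12) again, we get

$$|\langle g_1,h_j\rangle|\le\frac{j^{O(1)}}n\exp\Big\{-\int_d^j\min\Big(\omega,\frac12\log\frac ud\Big)du\Big\},\qquad j>d.$$

For $j>(1+\varepsilon)d$ this is $O(e^{-cj}/n)$. Now put $a=(1+\varepsilon)\sqrt{2\kappa d}$. If $j\le(1+\varepsilon)d$ and $|x|\ge a$, a small fixed $s$ in (2.7) gives $A(j,x/\sqrt\kappa)\ge cx^2$. Summing the expansion of $g_1$ and using (2.8), we obtain

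$$\int_{|x|>a}x^2|G-g_2|\le\int_{|x|>a}x^2\big(|g_1|+|\gamma_\varepsilon|/n\big)\ll e^{-cd}/n. \tag{2.13}$$

*Step 3. The second moment.* By (2.10) and (2.13),

$$\int_{|x|>a}g_2\le2\delta'+O(e^{-cd}/n)=o(1/n).$$

A single value with $r|x_i|\ge a$ would contribute at least $M/(2n)$ to the left side. Thus all the normal densities in $g_2$ are centered in $[-a,a]$. Their conditional overshoots beyond $\pm a$ are stochastically smaller than $|Z|$, and so

$$\int(x^2-a^2)_+\,g_2\le(2a+1)\int_{|x|>a}g_2.$$

Integration by parts gives $|\int\min(x^2,a^2)G|\le2a^2\delta'$. Together with (2.13), these bounds show that

$$\frac3{(1+\varepsilon)n}=\int x^2G\le(2a^2+O(a))\delta'+o(1/n).$$

Here $a\to\infty$ and $2a^2\sim4(1+\varepsilon)^3(\kappa/\omega)\log n$. Hence

$$\delta_N\ge\frac{1+o(1)}{(1+\varepsilon)^4}\cdot\frac{3\omega}{4\tanh\omega}\cdot\frac1{n\log n}.$$

The middle factor increases with $\omega$ and equals $C(M)$ when $\cosh^2\omega=M$. As $\varepsilon$ is arbitrary, the bound follows. $\square$

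PROOF OF THE UPPER BOUND IN (1.2). Now take $\cosh^2\omega=M$, so that $\kappa^2=1-1/M$. Fix $0<\varepsilon<1$ and put

$$d=\lfloor(1-\varepsilon)\kappa^2\omega^{-1}\log n\rfloor,\qquad a=(1-\varepsilon)\sqrt{2\kappa d}.$$

We shall construct a population with

$$\delta_N\le\frac1n\Big(\frac3{2a^2}+O(e^{-cd})+O(\log^{-3/2}n)\Big). \tag{2.14}$$

This suffices, because both error terms are $o(a^{-2})$ and $3/(2a^2)\sim(1-\varepsilon)^{-3}\kappa^{-2}C(M)/\log n$.

*Step 1. A density.* Let

$$\tau(x)=\frac3{2a^2}\big(\phi_\kappa(x-a)+\phi_\kappa(x+a)-2\phi_\kappa(x)\big).$$

Then $\int\tau=0$, $\int x^2\tau=3$ and $\|\tau\|_*\le3/(2a^2)$.

The generating function of the Hermite polynomials gives two standard facts. First, the squares of $\langle\phi_\kappa(\cdot\pm a),h_j\rangle$ are a bounded multiple of the Poisson probabilities with mean $a^2/(2\kappa)=(1-\varepsilon)^2d$. Second, $|\langle\phi_v,h_j\rangle|\ll((v-\kappa)/(v+\kappa))^{j/2}$ for $\kappa\le v\le2$. Since $h_j'$ is a combination of $h_{j\pm1}$ with coefficients $O(\sqrt{j+1})$, it follows that $\langle\tau-\gamma,h_j\rangle=O(e^{-cj})$ for $j>d$.

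Truncate the expansion of $\tau-\gamma$ at $d$, and change the coefficients of $h_0,h_2$ by $O(e^{-cd})$ to restore the moments of orders zero and two. We get an even function $\vartheta=\sum_{j\le d}\vartheta_jh_j$, with bounded coefficients, such that

$$\int\vartheta=\int x^2\vartheta=0,\qquad\int|\vartheta+\gamma-\tau|\ll e^{-cd}. \tag{2.15}$$

Define

$$\rho=\frac1{bnM}\sum_{j\le d}e^{\omega j}\vartheta_jh_j,\qquad f=(1+\rho)\phi.$$

By the choice of $d$, the functions $\rho,\rho',\rho''$ are bounded by $n^{-1/M-\varepsilon/3}$. By (2.6),

$$M\int\rho(y)\phi(y)\phi_{\kappa^2}(x-ry)\,dy=\vartheta(x)/n.$$

With (2.15), this shows that $f$ is an even probability density of variance one.

Put $v(t)=\widehat{\rho\phi}(t/\sqrt M)$. Then $M\chi_0^{M-1}v=\hat\vartheta/n=O(1/n)$ and $|v|\le n^{-1/M-\varepsilon/3}$. For $2\le l\le M$,

$$|\chi_0^{M-l}v^l|=|\chi_0^{M-1}v|^{\frac{M-l}{M-1}}\,|v^M|^{\frac{l-1}{M-1}}\ll n^{-1-\varepsilon(l-1)/3}.$$

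Hence $(\chi_0+v)^M-\chi_0^M-\hat\vartheta/n=O(n^{-1-c})$ for all $t$. This remainder is also at most $M^2|v|^2\ll M^3\min(t^2,t^{-2})$, which we use for $|t|\notin[1/n,n]$. Regarding $S$ and $T_0$ as functions on $\mathbb R^M$, we obtain by Fourier inversion

$$f^{\otimes M}\{S\le x\sqrt M\}=\Phi(x)+\frac1n\int_{-\infty}^x\vartheta+O(n^{-1-c}). \tag{2.16}$$

*Step 2. The points.* Let $m=\lfloor n^{1/3}\rfloor$. Divide the line into $m$ outer intervals of $f$-mass $2/n$ at each end and $n-4m$ inner intervals of mass $1/n$. For each outer interval take two points, its conditional mean plus and minus its conditional standard deviation. In each inner interval $I_i$ take one random point with the conditional law, independently of the others. Let $\mu_i$ be the law of the $i$th point, and write $n^{-1}\sum\mu_i=f+\nu$. The signed measure $\nu$ has total variation $O(m/n)$. It is a sum over the outer intervals of measures that annihilate quadratic polynomials.

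We have $f(y)\gg(1+|y|)\int_{|y|}^\infty f$. Thus an inner interval with mass at least $l/n$ on both sides has length $O(1/l)$, so that $\sum|I_i|^2\ll1/m$. The $l$th outer interval from either end has length $O(1/(l\sqrt{\log n}))$ for $l\ge2$. On the two unbounded intervals, the distance from the endpoint has an exponential tail with rate $\gg\sqrt{\log n}$. Consequently all points are $O(\sqrt{\log n})$, and Taylor's formula gives

$$\Big|\int U\,d\nu\Big|\ll\frac{\|U'''\|}{n\log^{3/2}n} \tag{2.17}$$

for smooth bounded $U$.

*Step 3. The average distribution.* Let $F$ be the distribution function of $T_0$ for $M$ draws without replacement from these points. Let $\overline F$ be its expectation over their choice. We claim that, uniformly in $x$,

$$\overline F(x)=\Phi(x)+\frac1n\int_{-\infty}^x(\vartheta+\gamma)+O(n^{-1}\log^{-3/2}n). \tag{2.18}$$

Apply (2.4) to $J(i_1,\dots,i_M)=\mu_{i_1}\otimes\dots\otimes\mu_{i_M}\{T_0\le x\}$. Coordinates exceeding $\log n$ in modulus may be neglected, and then $T_0=S/\sqrt M+n^{-1+o(1)}$. The law $f+\nu$ is within $O(n^{-c})$ of $\phi$ in total variation. Two independent draws from the same $\mu_i$ differ by $O(n^{-1/2})$, except for a fraction $O(n^{-1/2})$ of the labels. Hence

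$$\mathbf E^*J-\mathbf E^{**}J=\Phi(x)-\Phi\big(x/\sqrt{1+2/M}\big)+O(n^{-c}). \tag{2.19}$$

Next expand $\mathbf E^*J=(f+\nu)^{\otimes M}\{T_0\le x\}$ in powers of $\nu$. The terms with at least two factors $\nu$ sum to $O(M^2m^2/n^2)$.

In the $M$ terms with one factor $\nu$, replacing $T_0$ by $S/\sqrt M$ costs $mn^{-2+o(1)}$, because $f$ is bounded. Moreover,

$$\|(f^{*(M-1)})''\|\le\|\phi_{M-1}''\|+M\|(\rho\phi)''\|\ll M^{-3/2}.$$

By (2.17), these terms contribute $O(n^{-1}\log^{-3/2}n)$.

For the term without $\nu$, note that the sets $\{T_0\le x\}$ and $\{S\le x\sqrt M\}$ differ by a set of Gaussian measure $n^{-1+o(1)}$. Also $f^{\otimes M}=(1+O(n^{-c}))\phi^{\otimes M}$. So the difference of their $f^{\otimes M}$-measures may be computed under $\phi^{\otimes M}$, with error $O(n^{-1-c})$. Under that law $T_0=Z(1+(Z^2+Q')/(2n))$, where $Q'$ is an independent chi-square variable with $M-1$ degrees of freedom. Solving for $Z$, we find that the difference is

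$$-\frac{x(x^2+M-1)}{2n}\phi(x)+O(n^{-1-c}).$$

The function $-\frac12x(x^2+M-1)\phi(x)$ is the primitive of the last two terms of $\gamma$ in (2.5). Together with (2.16) and (2.19), this proves (2.18).

*Step 4. Choice of the population.* On the range of the points, all partial derivatives of $T_0$ are $(1+o(1))/\sqrt M$. Move the $i$th inner point within $I_i$. This affects only the $M$-sets that contain it, which have probability $M/n$. Given $M-2$ further members, the indicator of $\{T_0\le x\}$ can change only if the last member lies in an interval of length $O(|I_i|)$. Such an interval contains $O(n|I_i|+m)$ points. So $F(x)$ changes by at most

$$c_i\ll\frac Mn\Big(|I_i|+\frac mn\Big),\qquad\text{where}\quad\sum c_i^2=n^{-7/3+o(1)}.$$

The inequality of McDiarmid (1989) states that $\mathbf P\{|F(x)-\overline F(x)|>s\}\le2\exp(-2s^2/\sum c_i^2)$. Therefore, with probability tending to one, $|F-\overline F|\le n^{-8/7}$ at all the points $\Phi^{-1}(l/n^2)$, $0<l<n^2$. By monotonicity, (2.15) and (2.18), the distance $\|F-\Phi\|$ then obeys the bound (2.14).

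The first two empirical moments of the points have expectations $0$ and $1$, and variances $O(n^{-2}m^{-1}\log n)$. Thus, with probability tending to one, standardizing the points moves each by at most $n^{-8/7}$. Choose a realization with both properties and standardize it. By (2.9), its statistic $T$ differs from the original $T_0$ by $O(n^{-1-c})$. This proves (2.14). $\square$

In the rest of this section, $\log M/\log n\to\theta\in(0,1)$. Write

$$\beta_j=\mathbf EY_1^j,\qquad L_j=M\,\mathbf E|Y_1/w|^j,\qquad y_*=x_*/w.$$

Let $K_j$ be the $j$th cumulant of $W$, and $K_{j,1}$ the joint cumulant of $j$ copies of $W$ and one of $V$. A monomial $\beta_{j_1}\cdots\beta_{j_s}$ is said to have weight $j_1+\dots+j_s$.

LEMMA 2.4. *Fix $j\ge1$ and $l\in\{0,1\}$. For any real $x_1,\dots,x_n$, the joint cumulant of $j$ copies of $S$ and $l$ copies of $Q$ equals $M\Pi_{j,l}(\beta_1,\dots,\beta_{j+2l})$. Here $\Pi_{j,l}$ is a combination of monomials of weight $j+2l$, with coefficients depending only on $n$ and $M$. As $q\to0$, it converges to the polynomial expressing the corresponding joint cumulant of $Y_1$ and $Y_1^2$.*

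Since $\beta_1=0$ and $\beta_2=1$, this gives, for fixed $j$,

$$\begin{gathered}|K_j|\ll L_j,\qquad|K_{j,1}|\ll L_{j+2},\qquad|K_{1,1}|\ll|K_3|,\\ MK_4=(1+o(1))\beta_4-3+o(1),\qquad MK_{2,1}=(1+o(1))\beta_4-1+o(1).\end{gathered} \tag{2.20}$$

All populations considered below have $y_*=n^{o(1)}$. Bernstein's inequality holds for sampling without replacement, by Theorem 4 of Hoeffding (1963). It shows that

$$|W|,|V|\le A_n:=(1+y_*)^2\log^2n$$

outside an event of probability $O(e^{-c\log^2n})$. We redefine $T$ to be zero on that event, which changes $\delta_N$ negligibly. Outside it, (2.3) gives

$$T=W+\tfrac12qWV+n^{o(1)}(q^2V^2+q/n). \tag{2.21}$$

We also have $\mathbf EV=0$, $\mathbf EV^2\le L_4$ and $K_2=n/(n-1)$.

LEMMA 2.5. *Suppose that, for a fixed $k\ge2$,*

$$L_{2k+2}\ll n^{-1-c},\qquad K_j=n^{-1+o(1)}\quad(3\le j\le2k+1). \tag{2.22}$$

*Then $y_*\le n^{-c'}$ for some $c'>0$, and for all sufficiently small $\varepsilon>0$,*

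$$\int_{|t|\le n^\varepsilon}\Big|\mathbf Ee^{itT}-e^{-t^2/2}\Big(1+\frac1n\sum_{j=2}^{2k+1}a_j(it)^j\Big)\Big|\frac{dt}{|t|}=o(1/n).$$

*Here $a_2=3/2+o(1)$, $a_4=nK_4/24+1/2+o(1)$, and $a_j=nK_j/j!$ for the other $j$.*

The approximating function is the Fourier–Stieltjes transform of $\Phi-P_n\phi/n$, where $P_n=\sum a_jH_{j-1}$.

LEMMA 2.6. *Fix $0<\eta<1/4$. There are points $u_1,\dots,u_{\lfloor\eta n\rfloor}\in[0,1]$ with the following property. For populations containing them and satisfying $y_*\le1$, and for every sufficiently small $\varepsilon>0$,*

$$|\mathbf Ee^{itT}|\ll n^{-2}\qquad\text{for }n^\varepsilon\le|t|\le n^2.$$

PROOF OF (2.1). We may assume that $\delta_N\ll1/n$. Lemma 2.2 then gives $y_*\ll\sqrt{\log n}$. We first verify (2.22).

Since $T=n^{o(1)}$, each fixed moment of $T$ is within $n^{-1+o(1)}$ of that of $Z$. Put $K=|K_3|+|K_4|$. By (2.20), $L_4\ll K+1/M$. Using $L_{l+2}\le y_*^{l-2}L_4$ for $l\ge2$, we get

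$$\mathbf EW^jV=\sum_{l=1}^j\binom jlK_{l,1}\mathbf EW^{j-l}=n^{o(1)}(K+1/M).$$

Raising (2.21) to the $j$th power now gives $\mathbf EW^j-\mathbf EZ^j=n^{o(1)}(qK+1/n)$. The moments of $W$ are $n^{o(1)}$, so the same bound holds for each $K_j$ with $j\ge3$. Since $q\le n^{-c}$, the cases $j=3,4$ give $K=n^{-1+o(1)}$. Thus $K_j=n^{-1+o(1)}$ for every fixed $j\ge3$.

By Hölder's inequality, $|\beta_l|\le\beta_{2k}^{(l-2)/(2k-2)}$ for $2\le l\le2k$. So every monomial of weight $2k$ other than $\beta_{2k}$ has modulus at most $\beta_{2k}^{(k-2)/(k-1)}$. Lemma 2.4 and the bound for $K_{2k}$ therefore imply

$$\beta_{2k}\ll1+M^{k-1}n^{-1+o(1)}.$$

Since $\sum x_i^{2k+2}\le(\sum x_i^{2k})^{1+1/k}$, it follows that

$$L_{2k+2}\ll M^{-k}n^{1/k}\beta_{2k}^{1+1/k}\ll M^{-k}n^{1/k}+M^{-1/k}n^{-1+o(1)}.$$

This is $O(n^{-1-c})$ because $\theta>(k+1)/k^2$. So (2.22) holds.

Convolve with $\phi_v$, where $v=n^{-\varepsilon}$. The frequencies $|t|>n^\varepsilon$ become negligible, and Lemma 2.5 gives $\|(P_n\phi)*\phi_v\|\le n\delta_N+o(1)$. The coefficients of $P_n$ are $n^{o(1)}$, so removing the convolution costs $o(1)$. Passing to the odd part of $P_n$ does not increase $\|P_n\phi\|$. That part has degree at most $2k-1$, and its integral against $x\phi$ is $a_2\to3/2$. Hence $n\delta_N\ge D_k+o(1)$. $\square$

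PROOF OF (2.2). Let $P=\sum_{l=1}^kb_{2l}H_{2l-1}$ be the polynomial of Lemma 2.1, so that $b_2=3/2$ and $b_{2k}>0$. We construct a symmetric population with

$$nK_4=24(b_4-\tfrac12),\qquad nK_{2l}=(2l)!\,b_{2l}\quad(3\le l\le k). \tag{2.23}$$

These equations prescribe the values $\Pi_{2l,0}=w^{2l}K_{2l}/M=O(M^{l-1}/n)$. By Lemma 2.4 they determine $\beta_4,\dots,\beta_{2k}$ successively. The prescribed values tend to zero for $l<k$, because $(k-2)\theta_{k-1}<1$. The value for $l=k$ is positive if $k\ge3$ and tends to zero if $k=2$. Hence the required moments have the form

$$\beta_{2l}=\mathbf EZ^{2l}+o(1)\quad(l<k),\qquad\beta_{2k}=\mathbf EZ^{2k}+o(1)+2z^{2k}/n,$$

where $z\ge0$ and $z^{2k}\ll M^{k-1}$.

Put the two values $\pm z$ into the population. Their contribution to the lower moments is $O(M^{(k-1)^2/k}/n)$, which tends to zero because $\theta<\theta_{k-1}$. Add the points $\pm u_i$ of Lemma 2.6, and one zero if $n$ is odd. The remaining units must contribute $\mathbf EZ^{2l}+O(\eta)+o(1)$ to $\beta_{2l}$, for $1\le l\le k$.

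Place these units symmetrically at $\pm s_1,\dots,\pm s_k$, with relative frequencies within $O(\eta)$ of the weights of the $2k$-point Gauss quadrature for $\phi$. At the exact nodes and weights, the contributions equal $\mathbf EZ^{2l}$. Their Jacobian in $s_1,\dots,s_k$ is there a nonzero multiple of the Vandermonde determinant of the $s_i^2$. For small fixed $\eta$, the implicit function theorem gives bounded $s_i$ for which $\beta_2=1$ and (2.23) hold exactly.

For this population the odd cumulants of $W$ vanish. Since $k\theta>1$,

$$L_{2k+2}\ll M^{-k}(1+z^{2k+2}/n)\ll M^{-k}+M^{-1/k}/n\ll n^{-1-c}.$$

So Lemmas 2.5 and 2.6 apply, and the coefficients of $P_n$ converge to those of $P$. Esseen's smoothing inequality [Feller (1971), page 538], with cutoff $n^2$, gives

$$\sup_x\big|\mathbf P\{T\le x\}-\Phi(x)+P(x)\phi(x)/n\big|=o(1/n).$$

Thus $n\delta_N\to\|P\phi\|=D_k$. $\square$

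**3. Auxiliary results.**

PROOF OF LEMMA 2.1. Call an odd polynomial admissible if $\|P\phi\|\le1$, and put $I(P)=\int xP\phi$. By compactness, $I$ has a positive finite maximum $I_k$ over admissible polynomials of degree at most $2k-1$. We have $D_k=3/(2I_k)$.

Let $k$ be even. Write $H_{k+1}(x)=x\Omega(x^2)$, let $v_1,\dots,v_{k/2}$ be the zeros of $\Omega$, and let $\ell_i$ be the Lagrange basis polynomials at these zeros. For $v>0$ put

$$F(v)=\frac1{\sqrt v\,\phi(\sqrt v)}=\sqrt2\int_0^\infty e^{(1/2-s)v}\frac{ds}{\sqrt s},\qquad R(v)=\sum_iF(v_i)\frac v{v_i}\ell_i(v)^2.$$

The equation $H_{k+1}''-xH_{k+1}'+(k+1)H_{k+1}=0$ gives

$$2\ell_i'(v_i)=\Omega''(v_i)/\Omega'(v_i)=\tfrac12-\tfrac3{2v_i}.$$

Since $F'/F=\frac12-\frac1{2v}$, the polynomial $R$ agrees with $F$ in value and derivative at each $v_i$. It has degree $k-1$ and a positive leading coefficient. The integral representation shows that $F^{(k)}>0$. By the remainder formula for Hermite interpolation, $(F-R)/\Omega^2$ is positive and continuous on $(0,\infty)$. It tends to infinity at both ends. Hence, for some $c>0$,

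$$0\le R\le R+c\,\Omega^2\le F\quad\text{on }(0,\infty). \tag{3.1}$$

The $(k+1)$-point Gauss quadrature is exact up to degree $2k+1$. Therefore every admissible $P$ of degree at most $2k+1$, with coefficient $\lambda$ of $x^{2k+1}$, satisfies

$$I(P)=\sum_i\pi_iz_iP(z_i)+\lambda\int H_{k+1}^2\phi\le\sum_i\frac{\pi_i|z_i|}{\phi(z_i)}+\lambda(k+1)!. \tag{3.2}$$

By (3.1), $P_0(x)=xR(x^2)$ is admissible, and it gives equality with $\lambda=0$. This proves (1.4). Equality with $\lambda=0$ forces $P\phi$ to attain its maximum $1$ at each positive node, and this determines $P=P_0$. So $I_{k-1}<I_k$.

The polynomial $P_0+cx\Omega(x^2)^2$ is also admissible, whence $I_{k+1}>I_k$. By (3.2), a maximizer for $I_{k+1}$ must have $\lambda>0$. $\square$

PROOF OF LEMMA 2.2. (i) We may assume that $x_1=x_*$. Since the mean is zero, at least $n/3$ of the values are at most $x_*/2$. Take a uniform $M$-set containing the label $1$, and exchange this label for a uniform label outside the set. The result is a uniform $M$-set avoiding $1$. With probability at least $1/3$, the two sums differ by at least $x_*/2$. A uniform $M$-set contains $1$ with probability $q\le p$, so $\mathbf P\{|S|\ge x_*/4\}\ge q/3$.

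By (2.3), $|T|\ge|S|/\sqrt M$ unless $\hat\sigma=0$. Also $\mathbf P\{\hat\sigma=0\}\le\mathbf P\{T=0\}\le2\delta_N$. Therefore

$$2\Phi\big(-x_*/(4\sqrt M)\big)\ge q/3-4\delta_N\ge1/(6n),$$

and (i) follows.

(ii) Let $U$ be the number of pairs of equal labels among $M$ draws with replacement. Then $|\mathbb I_{U=0}-1+U|\le U(U-1)$ and $\mathbf E^*U(U-1)\le M^4/n^2$. By symmetry, $\mathbf E^*JU=n^{-1}\binom M2\mathbf E^{**}J$. Substituting these relations in $\mathbf EJ=\mathbf E^*J\mathbb I_{U=0}/\mathbf E^*\mathbb I_{U=0}$ gives (2.4). $\square$

PROOF OF LEMMA 2.3. Mehler's formula, which is valid for every positive parameter, gives on the diagonal

$$e^{-2sj}\psi_j(\xi)^2\le\big(\pi(1-e^{-4s})\big)^{-1/2}e^{-\xi^2\tanh s},\qquad s>0.$$

Replace $s$ by $s+1/(j+1)$ and optimize over $s\ge0$. This proves the first inequality.

For the second, let $\xi\ge0$ and let $\alpha(v)$ be the integrand in (2.7). By the three-term recurrence, the ratios $R_l=\sqrt{l/2}\,\psi_l(\xi)/\psi_{l-1}(\xi)$ satisfy $R_1=\xi$ and $R_{l+1}=\xi-l/(2R_l)$. For $1\le l\le\xi^2/2$, induction gives $R_l\ge(\xi+\sqrt{\xi^2-2l})/2$, that is, $\psi_l/\psi_{l-1}\ge e^{\alpha(l)}$.

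The function $\alpha$ decreases, and $\log s\le\operatorname{arcosh}s\le\log2s$ for $s\ge1$. So, for $1\le j\le\xi^2/2$,

$$\sum_{l=1}^j\alpha(l)\ge\int_0^j\alpha-\int_0^1\alpha+\alpha(j)\ge\frac{\xi^2}2-A(j,\xi)-\log(2\sqrt{ej}).$$

Since $\psi_0(\xi)=\pi^{-1/4}e^{-\xi^2/2}$, we get $\psi_j(\xi)\gg(j+1)^{-1/2}e^{-A(j,\xi)}$ for $0\le j\le\xi^2/2$. If $j>\xi^2/2$, use the term $l=\lfloor\xi^2/2\rfloor$, for which $A(l,\xi)\le1$. $\square$

We need the following observation twice. Let $\zeta_1,\dots,\zeta_n$ be complex numbers with $|\zeta_i|\le1$, and let $\Sigma$ be their sum over a uniform $M$-set. Then

$$0<|\mathbf Ee^\Sigma|\le e^M. \tag{3.3}$$

Indeed, $\mathbf Ee^\Sigma$ is a positive multiple of the $N$th derivative at zero of $\prod(z+e^{\zeta_i})$. The roots of this polynomial lie in the open left half-plane. By the Gauss–Lucas theorem, so do those of its $N$th derivative.

PROOF OF LEMMA 2.4. The cumulant is a symmetric homogeneous polynomial of degree $j+2l$ in $x_1,\dots,x_n$. Writing it in power sums gives the stated form.

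Consider lists in $[-1,1]$ whose empirical laws converge to the law of a variable $\xi$. For fixed real $z,u$, the conditional expectation of $\exp(zY_i+uY_i^2)$ given the previous draws is $1+O(q)$ times the unconditional one. Hence

$$M^{-1}\log\mathbf Ee^{zS+uQ}\to\log\mathbf Ee^{z\xi+u\xi^2}.$$

By (3.3), the functions on the left are analytic for $|z|,|u|<1/2$ and have real part at most one. They vanish at the origin, so they form a normal family. Their Taylor coefficients therefore converge.

Thus the values of $\Pi_{j,l}$ converge along every such sequence of lists. The moment vectors of laws on $[-1,1]$ have nonempty interior. We can therefore choose finitely many of them at which evaluation is an isomorphism on the polynomials of weight $j+2l$. Its inverse depends continuously on these vectors, and the convergence of the coefficients follows. $\square$

PROOF OF LEMMA 2.5. We have $y_*^{2k+2}\le L_{2k+2}/q\le1/M$, which proves the first assertion. Since $MK_4\to0$, (2.20) gives $\beta_4\to3$, $L_4\ll1/M$ and $MK_{2,1}\to2$. It also gives, for fixed $j$,

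$$K_{j,1}=O(n^{-c}/M)\quad(j\ne2),\qquad K_j=O(n^{-1-c})\quad(j\ge2k+2). \tag{3.4}$$

By (3.3), $\Psi(z,u)=\log\mathbf Ee^{zW+uV}$ is analytic, with real part at most $M$, for $|z|<1/(2y_*)$ and $|u|<1/2$. The Borel–Carathéodory and Cauchy inequalities yield

$$|K_j|+|K_{j,1}|\ll M\,j!\,(4y_*)^j,$$

uniformly in $j$. Hence, for $|z|\le n^{c'/2}$, the power series of $\Psi,\Psi_z,\Psi_u,\Psi_{zu}$ at $u=0$ may be cut after a bounded number of terms, with error $O(n^{-3})$. Apply (3.4) to the terms retained. For $z=it$, $|t|\le n^\varepsilon$ and small $\varepsilon$, we obtain

$$\mathbf Ee^{zW}=e^{z^2/2}\Big(1+\frac{z^2}{2n}+\sum_{j=3}^{2k+1}\frac{K_jz^j}{j!}\Big)+O(n^{-1-c}),$$

$$\mathbf EWVe^{zW}=e^\Psi(\Psi_{zu}+\Psi_z\Psi_u)=K_{2,1}e^{z^2/2}\Big(z+\frac{z^3}2\Big)+O(n^{-c}/M).$$

By (2.21) and $\mathbf EV^2\ll1/M$,

$$\mathbf Ee^{zT}=\mathbf Ee^{zW}+\tfrac12qz\,\mathbf EWVe^{zW}+(1+t^2)\,q\,n^{-1+o(1)}.$$

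Since $qK_{2,1}/2=(1+o(1))/n$, the asserted expansion holds with a pointwise error $O(n^{-1-c})$. Integrate this against $dt/|t|$ over $n^{-2}\le|t|\le n^\varepsilon$. For smaller $|t|$ the error is $|t|n^{o(1)}$, which is negligible. $\square$

PROOF OF LEMMA 2.6. Consider the functions $\lambda(u)=\alpha_0+\alpha_1u+\alpha_2u^2$ with

$$0\le\alpha_0\le2\pi,\qquad n^{-1}\le|\alpha_1|\le n^2,\qquad|\alpha_2|\le|\alpha_1|/4.$$

Put $\varrho=\min(1,|\alpha_1|)/100$. On $[0,1]$, $|\lambda'|$ lies between $|\alpha_1|/2$ and $3|\alpha_1|/2$. So the set where $\lambda$ is within $2\varrho$ of $2\pi\mathbb Z$ has measure at most $1/4$.

Choose the $u_i$ independently and uniformly. Apply Hoeffding's inequality on a net of parameters with mesh $n^{-2}$, which has polynomial size. We get a choice such that, for every $\lambda$, at least half of the $\lambda(u_i)$ are at distance at least $\varrho$ from $2\pi\mathbb Z$.

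A uniform $M$-set can be generated by drawing $M$ disjoint pairs $(Y_i',Y_i'')$ and selecting one member of each by a fair coin. Hence

$$|\mathbf Ee^{i(\alpha_1S+\alpha_2Q)}|\le\mathbf E\prod_{i=1}^M\Big|\cos\frac{\lambda(Y_i')-\lambda(Y_i'')}2\Big|\le\exp\{-cM\min(1,\alpha_1^2)\}. \tag{3.5}$$

For the last step, condition on the previous pairs and on $Y_i''$. Only $o(n)$ units have been removed, so the $i$th factor is at most $\cos(\varrho/2)$ with probability at least $\eta/3$.

Take $\varepsilon$ so small that $q\le n^{-\varepsilon}$. Let $U$ be a fixed smooth function with values in $[0,1]$, equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. Put

$$G_t(x,y)=U(x/A_n,y/A_n)\exp\big\{itx\big[(1-qy-qx^2/N)^{-1/2}-1\big]\big\}.$$

By (2.3), $\mathbf Ee^{itT}=\mathbf Ee^{itW}G_t(W,V)+O(n^{-3})$. For $|t|\ge n^\varepsilon$, the derivatives of $G_t$ of any fixed order $l$ have $L^1$ norm at most

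$$n^{o(1)}(1+q|t|)^l\le n^{o(1)}(2n^{-\varepsilon}|t|)^l.$$

Taking $l$ large, we see that the integral of $|\hat G_t(s,u)|$ outside the square $|s|,|u|\le|t|/2$ is $O(n^{-3})$ for $n^\varepsilon\le|t|\le n^2$. The integral over the square is $n^{4+o(1)}$.

On the square, (3.5) applies with $\alpha_1=(t-s)/w$ and $\alpha_2=-u/w^2$. It gives $|\mathbf Ee^{i(t-s)W-iuV}|\le\exp(-n^c)$. Fourier inversion of $G_t$ completes the proof. $\square$
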